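\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ps}{p_{\mathrm{succ}}}

\begin{document}

\title{Quantum expanders give nearly maximal gaps between\\ limited and unlimited entanglement assistance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gupta and Wilde bounded the success probability of entanglement-assisted
communication above capacity, and Li and Yao showed that their exponent is
optimal when entanglement is unlimited. This paper determines, to leading order
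in the output dimension $d$, how far the bound can be improved for codes that
use at most $Q$ ebits per channel use. For every $Q\geq\log d$ and every rate
$0\leq R\leq2\log d$, the largest improvement of the exponent over all channels
is $R\,(1-R/(2\log d))-O(\sqrt{\log d})$. For every $Q\geq0$, the largest loss
of capacity is $2\log d-\Theta(\log\log d)$. Neither estimate depends on $Q$,
although the channels attaining them do. In particular, for any prescribed $Q$
there is an explicit channel whose entanglement-assisted capacity is nearly that
of a noiseless qudit, but which obeys an exponential strong converse at a rate
near zero when only $Q$ ebits per use are available. The examples are built by
combining quantum expanders in series and in parallel. We also show that no fixed
entanglement rate attains the entanglement-assisted capacity of all channels with
a qubit output.
\end{abstract}

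\section{Introduction}

Declaring a resource to be free is one of the most productive moves in quantum
Shannon theory, but the resulting formulas do not say how much of the resource
they take for granted. Shared entanglement is the standard example. When it is
free, the classical capacity of a channel $\cN$ equals the mutual information
$I(\cN)$ of the channel \cite{BSST02,Hol02}. When it is rationed, the capacity is
given by a regularized formula \cite{Shor04}, and the regularization is necessary
\cite{ZZS17}.

With free entanglement, communication above capacity is also well understood. The
quantum reverse Shannon theorem yields a strong converse \cite{BDHSW14,BCR11}.
Gupta and Wilde \cite{GW15} derived an explicit one from the multiplicativity of
completely bounded norms \cite{DJKR06}: every code of rate $R$ for $n$ channel
uses satisfies
\begin{equation}
\ps\leq2^{-nE(\cN,R)},\qquad
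E(\cN,R)\equiv\sup_{\alpha>1}\frac{\alpha-1}{\alpha}
\bigl(R-\widetilde{I}_{\alpha}(\cN)\bigr),\label{eq:GW}
\end{equation}
where $\widetilde{I}_{\alpha}$ is the sandwiched R\'{e}nyi mutual information.
Cooney, Mosonyi, and Wilde extended this bound to codes with feedback
\cite{CMW16}. Li and Yao proved that the exponent $E(\cN,R)$ is achievable
\cite{LY24}, and Oufkir and Berta gave a second proof \cite{OB24}.

The exponent in (\ref{eq:GW}) can therefore be improved only for a smaller class
of codes, and a natural restriction is the amount of entanglement. Known
capacity-achieving codes consume an amount governed by the \emph{input} of the
channel. Likewise, the completely bounded norm behind (\ref{eq:GW}) involves a
reference system as large as the input. Yet a channel with a $d$-dimensional
\emph{output} carries at most $2\log d$ bits, and dense coding reaches this limit
on a noiseless qudit with $\log d$ ebits. Moreover, at $\alpha=\infty$ a reference
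of dimension $d$ attains the completely bounded norm, by Smith's lemma
\cite{Smi83}. One might therefore expect that some amount of entanglement
depending only on $d$ makes (\ref{eq:GW}) nearly tight. We show that this is
false. In the worst case, to leading order, no such amount gives a better exponent
than uncoded dense coding.

Several earlier results point in this direction. For a single use of a map, it is
known that a reference as large as the output need not suffice
\cite{Pis14,PW17}, and Pisier's work \cite{Pis14} connects this phenomenon with
quantum expanders. Bennett \textit{et al}.\ \cite{BDSS06} introduced
retrocorrectable channels, in which a measurement of a control input determines a
unitary applied to a data input, and they bounded the one-shot Holevo capacity of
these channels. Our channels follow their pattern. Smith and Smolin \cite{SS09}
gave a related channel that has classical capacity at most two and can transmit a
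qudit with the help of entanglement. Its output includes a description of the
random unitaries used, which accounts for most of the output dimension. We know of
no earlier example, even against unassisted codes, in which entanglement was shown
to raise the classical capacity by more than the $\log d$ bits gained in dense
coding.

\section{Summary of results}

Let $E_{Q}(\cN,R)$ and $C_{Q}(\cN)$ denote the strong converse exponent and the
capacity for codes that use at most $Q$ ebits per channel use. The suprema below
are over all channels with output dimension $d\geq2$ and arbitrary finite input
dimension. Our first result (Theorem~\ref{thm:exponent}) is that, for all
$Q\geq\log d$ and $0\leq R\leq2\log d$,
\begin{equation}
R\Bigl(1-\frac{R}{2\log d}\Bigr)-8\sqrt{2\log d}\ \leq\
\sup_{\cN}\bigl[E_{Q}(\cN,R)-E(\cN,R)\bigr]\ \leq\
R\Bigl(1-\frac{R}{2\log d}\Bigr).\label{eq:main1}
\end{equation}
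At $R=\log d$, where the right side is largest, the supremum lies between
$\frac12\log d-3$ and $\frac12\log d$. For $R\geq2\log d$ it is zero. Our second
result (Theorem~\ref{thm:threshold}) is that, for all $Q\geq0$,
\begin{equation}
2\log d-2\log\log d-10\ \leq\ \sup_{\cN}\bigl[I(\cN)-C_{Q}(\cN)\bigr]\ \leq\
2\log d-\log\log d+1.\label{eq:main2}
\end{equation}
The lower bound comes with an exponential strong converse that holds at every
blocklength. The channels depend on $Q$ and have very large inputs. Some growth is
unavoidable, since $C_{Q}(\cN)=I(\cN)$ whenever the input dimension is at most
$2^{Q}$ \cite{BSST02}.

The main difficulty is that the sender may entangle her inputs across channel
uses, so that a bound for one use says little about $n$ uses. Every estimate below
is therefore proved for all $n$ at once. The argument has five steps.

\begin{enumerate}
\item Our channel picks a random setting, measures a control register
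accordingly, and encrypts a qudit using the setting and the outcome as a key. With
unlimited entanglement, the only loss of capacity is the length of the setting.
With limited entanglement, we obtain a bound of the form (\ref{eq:GW}) whenever
the key is nearly uniform given any quantum memory of bounded rate. We describe
this property by a slope $\lambda$, which plays the role of $1/(\alpha-1)$, and an
offset $\delta$, which replaces $\widetilde{I}_{\alpha}$.

\item At $\alpha=2$ the completely bounded norm is a largest eigenvalue. For
measurements that form a quantum expander, we show that references of bounded rate
see essentially only the second eigenvalue. This gives measurements of slope one.
The calculation follows the analysis of spectral and quantum-to-classical
extractors \cite{BFW14,BFSS14} and the expansion over subsets used in entanglement
sampling \cite{DFW15}.

\item We combine measurements on two registers, one far larger than the other. In
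the \emph{series} combination they share a setting and both outcomes are kept, and
the slopes add. In the \emph{parallel} combination the settings are independent
and the outcomes are summed, and the reciprocals of the slopes add. Every rational
order $\alpha>1$ is reached in this way from $\alpha=2$. The series rule is a
quantum relative of the reuse of a seed on a block source \cite{CG88}, and its
proof resembles the chain rules for smooth entropies \cite{VDTR13}.

\item In the other direction, semidefinite programming duality \cite{KRS09}
provides every channel with an encoder of entanglement fidelity at least
$2^{I(\cN)}/d^{2}$. Simple codes based on this encoder give the upper bounds in
(\ref{eq:main1}) and (\ref{eq:main2}).

\item Choosing the number of registers in series and in parallel gives the lower
bounds.
\end{enumerate}

The lower bounds in (\ref{eq:main1}) and (\ref{eq:main2}) are vacuous for small
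$d$. Section~\ref{sec:qubit} shows separately that a gap in capacity persists at
$d=2$.

\section{Notation and definitions}

All systems are finite dimensional, $|T|$ is the dimension of $T$, and
$\pi_{T}=I_{T}/|T|$. Logarithms are binary, and $\ell\equiv2\log d$. We write
$D(\omega\Vert\tau)$ for the relative entropy and
\begin{equation}
\widetilde{D}_{\alpha}(\omega\Vert\tau)\equiv\frac{1}{\alpha-1}\log\Tr\Bigl\{
\bigl(\tau^{\frac{1-\alpha}{2\alpha}}\omega\,\tau^{\frac{1-\alpha}{2\alpha}}
\bigr)^{\alpha}\Bigr\},\qquad\alpha>1,
\end{equation}
for the sandwiched R\'{e}nyi relative entropy \cite{MDSFT13,WWY14}, which is
infinite unless the support of $\tau$ contains that of $\omega$. We use three
standard facts: $D\leq\widetilde{D}_{\alpha}$; the inequality $\omega\leq c\tau$
implies $\widetilde{D}_{\alpha}(\omega\Vert\tau)\leq\log c$; and
$\widetilde{D}_{2}$ does not increase under channels. For a channel with
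unnormalized Choi matrix $\Gamma_{RB}$,
\begin{equation}
\widetilde{I}_{\alpha}(\cN)\equiv\max_{\rho_{R}}\min_{\sigma_{B}}
\widetilde{D}_{\alpha}\bigl(\rho_{R}^{1/2}\Gamma_{RB}\rho_{R}^{1/2}\,\big\Vert\,
\rho_{R}\otimes\sigma_{B}\bigr),
\end{equation}
and $I(\cN)$ is the same expression with $D$ in place of
$\widetilde{D}_{\alpha}$. Thus $E(\cN,R)=0$ for $R\leq I(\cN)$.

An $(n,R,Q)$ \emph{code} consists of a set of at least $2^{nR}$ messages, a shared
state $\Psi_{T_{A}T_{B}}$ with $|T_{B}|\leq2^{nQ}$, an encoding channel from
$T_{A}$ to the $n$ channel inputs for each message, and a decoding measurement on
$B^{n}T_{B}$. The success probability $\ps$ is averaged over equiprobable
messages, so its optimal value is unchanged by unlimited shared randomness. We
define
\begin{equation}
E_{Q}(\cN,R)\equiv\liminf_{n\rightarrow\infty}\Bigl(-\frac1n\log
\sup_{(n,R,Q)\text{ codes}}\ps\Bigr),
\end{equation}
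and we let $C_{Q}(\cN)$ be the supremum of the rates $R$ for which there are
$(n,R,Q)$ codes with $\ps\rightarrow1$.

For numbers or positive operators, $a\lesssim b$ means that $a\leq f(n)b$ for a
polynomial $f$. The polynomial may depend on the measurements and on real
parameters that are held fixed, but not on the input state or the memory system.

\section{Bounding the success probability of any code with limited entanglement}

A \emph{family} with $s$ settings and $m$ outcomes is a list of $s$ projective
measurements $\{P_{x,y}\}_{y}$ on a system $A$, each with $m$ outcomes. It defines
the channel
\begin{equation}
\cM(\rho)\equiv\frac1s\sum_{x,y}\Tr\{P_{x,y}\rho\}\,
|x\rangle\langle x|_{X}\otimes|y\rangle\langle y|_{Y}.
\end{equation}
The setting is independent of the input, so that for every state $\rho_{A^{n}T}$,
\begin{equation}
\Tr_{Y^{n}}\cM^{\otimes n}(\rho_{A^{n}T})=\pi_{X^{n}}\otimes\rho_{T}.
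\label{eq:marginal}
\end{equation}

\begin{definition}
A family has \emph{slope} $\lambda>0$ and \emph{offset} $\delta\geq0$ \emph{at
rate} $Q$ if the following holds for each fixed $v\geq0$. For all $n$, all $T$
with $|T|\leq2^{nQ}$, and all states $\rho_{A^{n}T}$, there is an operator
$\Delta\geq0$ such that
\begin{equation}
\cM^{\otimes n}(\rho_{A^{n}T})\lesssim2^{n(\delta+\lambda v)}\,
\pi_{X^{n}Y^{n}}\otimes\rho_{T}+\Delta,\qquad\Tr\Delta\lesssim2^{-nv}.
\label{eq:uniform}
\end{equation}
The tuple $(s,m,\lambda,\delta)$ is \emph{attainable} if, for every $Q\geq0$, some
family with $s$ settings and $m$ outcomes has slope $\lambda$ and offset $\delta$
at rate $Q$.
\end{definition}

\begin{proposition}
\label{prop:channel}Let $(s,m,\lambda,\delta)$ be attainable, let $sm\leq d^{2}$,
and put $w\equiv\log(d^{2}/sm)$. For every $Q\geq0$ there is a channel $\cN$ with
output dimension $d$ such that
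\begin{equation}
I(\cN)=\widetilde{I}_{\alpha}(\cN)=2\log d-\log s\qquad\text{for all }\alpha>1,
\label{eq:flat}
\end{equation}
and such that every $(n,R,Q)$ code for $\cN$ satisfies
\begin{equation}
\ps\leq2^{-n(R-\delta-w)/(1+\lambda)}.\label{eq:succ}
\end{equation}
\end{proposition}

\begin{proof}
Take a family with slope $\lambda$ and offset $\delta$ at rate $Q+\log d$. Fix
$d^{2}$ pairwise orthogonal unitaries on a qudit $A_{0}$, such as the generalized
Pauli operators, and assign distinct ones $W_{x,y}$ to the pairs $(x,y)$. Define
\begin{equation}
\cN(\rho_{AA_{0}})\equiv\frac1s\sum_{x,y}W_{x,y}
\Tr_{A}\{P_{x,y}\,\rho_{AA_{0}}\}W_{x,y}^{\dag}.\label{eq:channel}
\end{equation}
Its Choi matrix is $\Gamma=\frac ds\sum_{x,y}P_{x,y}^{T}\otimes\Phi_{x,y}$, where
the $\Phi_{x,y}$ are orthogonal maximally entangled states. Hence $\Gamma$ is
$d/s$ times a projector of rank $s|A|$. For a maximally entangled input, both
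marginals of the output are maximally mixed, and so
\begin{equation}
I(\cN)\geq\log(|A|d)+\log d-\log(s|A|)=\log(d^{2}/s).
\end{equation}
Conversely, $\Gamma\leq(d^{2}/s)\,I\otimes\pi_{B}$ implies
$\widetilde{I}_{\alpha}(\cN)\leq\log(d^{2}/s)$. This proves (\ref{eq:flat}).

For (\ref{eq:succ}) we may assume that
$v\equiv(R-\delta-w)/(1+\lambda)\geq0$. Let $\rho^{k}$ be the state of
$A^{n}A_{0}^{n}T_{B}$ after message $k$ has been encoded. Apply (\ref{eq:uniform})
with $T=A_{0}^{n}T_{B}$. Then apply to both sides the channel that reads
$X^{n}Y^{n}$, performs the corresponding unitaries on $A_{0}^{n}$, and discards
$X^{n}Y^{n}$. An average over $sm$ of the unitaries is at most $2^{w}$ times the
average over all $d^{2}$ of them in the completely positive order, and the latter
average is completely depolarizing. Therefore
\begin{equation}
\cN^{\otimes n}(\rho^{k})\lesssim2^{n(\delta+\lambda v+w)}\,
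\pi_{B^{n}}\otimes\Psi_{T_{B}}+\Delta^{k},\qquad\Tr\Delta^{k}\lesssim2^{-nv}.
\end{equation}
The first term does not depend on $k$, and the decoding operators sum to the
identity. It follows that
$\ps\lesssim2^{n(\delta+\lambda v+w-R)}+2^{-nv}=2\cdot2^{-nv}$.

To remove the polynomial, note that $j$ independent copies of the code form a
$(jn,R,Q)$ code. Thus $\ps^{\,j}\leq f(jn)2^{-jnv}$ for a fixed polynomial $f$.
Take $j$th roots and let $j\rightarrow\infty$.
\end{proof}

\section{Measurements of slope one from quantum expanders}

Given a family on $\mathbb{C}^{N}$, define
\begin{equation}
\mathcal{P}_{x}(Z)\equiv\sum_{y}P_{x,y}ZP_{x,y},\qquad
\mathcal{K}\equiv\frac ms\sum_{x}\mathcal{P}_{x}.
\end{equation}
In this section such maps are regarded as operators on the space of matrices with
the Hilbert--Schmidt inner product, and inequalities between them are meant in
that sense. Each $\mathcal{P}_{x}$ is an orthogonal projector, and
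$\mathcal{K}(I)=mI$. For $\kappa\geq1$, we call the family a
$\kappa$-\emph{expander} if $\mathcal{K}\leq\kappa$ on the traceless matrices.

\begin{lemma}
\label{lem:collision}For a $\kappa$-expander on $\mathbb{C}^{N}$, every state
$\rho_{A^{n}T}$ with $|T|\leq2^{nQ}$, and every $t\in[0,1]$,
\begin{equation}
\widetilde{D}_{2}\bigl(\cM^{\otimes n}(\rho)\,\big\Vert\,\pi_{X^{n}Y^{n}}\otimes
\rho_{T}\bigr)\leq n\bigl[tQ+\log(\kappa+mN^{-t})\bigr].\label{eq:collision}
\end{equation}
If $\kappa$-expanders with $s$ settings and $m$ outcomes exist for arbitrarily
large $N$, then $(s,m,1,\delta)$ is attainable for every $\delta>\log\kappa$.
\end{lemma}

\begin{proof}
Monotonicity under discarding a classical register shows that
$2^{\widetilde{D}_{2}}$ is jointly convex, so we may take $\rho$ to be pure. Then
$Z\equiv\rho_{A^{n}}^{1/2}$ has rank at most $2^{nQ}$ and $\Vert Z\Vert_{2}=1$. In
the Schmidt basis, $\Tr_{A^{n}}\{P\rho\}=(ZPZ)^{T}$ for every $P$, which gives
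\begin{equation}
2^{\widetilde{D}_{2}}=\Bigl(\frac ms\Bigr)^{n}\sum_{x^{n},y^{n}}
\Tr\{ZP_{x^{n},y^{n}}ZP_{x^{n},y^{n}}\}
=\langle Z,\mathcal{K}^{\otimes n}(Z)\rangle.
\end{equation}
Let $\mathcal{T}(Z)=\Tr\{Z\}I/N$ be the projector onto multiples of the identity.
Since $0\leq\mathcal{K}\leq\kappa\id+m\mathcal{T}$, we have
\begin{equation}
\mathcal{K}^{\otimes n}\leq\sum_{S\subseteq\{1,\ldots,n\}}
\kappa^{n-|S|}m^{|S|}\,\mathcal{T}_{S},
\end{equation}
where $\mathcal{T}_{S}$ applies $\mathcal{T}$ to the factors in $S$. Because
$\mathcal{T}_{S}$ is a projector, $\langle Z,\mathcal{T}_{S}(Z)\rangle\leq1$. Also
\begin{equation}
\langle Z,\mathcal{T}_{S}(Z)\rangle=N^{-|S|}\Vert\Tr_{S}Z\Vert_{2}^{2}
\leq N^{-|S|}(\Tr Z)^{2}\leq N^{-|S|}2^{nQ}.
\end{equation}
Together these give
$\langle Z,\mathcal{T}_{S}(Z)\rangle\leq(N^{-|S|}2^{nQ})^{t}$, and summing over
$S$ proves (\ref{eq:collision}).

With $t=(\log N)^{-1/2}$, the bracket in (\ref{eq:collision}) tends to
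$\log\kappa$ as $N\rightarrow\infty$. Choose $N$ so that it is at most $\delta$.
Put $\omega=\cM^{\otimes n}(\rho)$, $\tau=\pi\otimes\rho_{T}$, and
$K=2^{n(\delta+v)}$. Let $\Delta$ be the positive part of $\omega-K\tau$, and let
$p$ and $q$ be the probabilities of its support under $\omega$ and $\tau$.
Monotonicity of $\widetilde{D}_{2}$ gives $p^{2}\leq2^{n\delta}q$. Hence
\begin{equation}
\Tr\Delta=p-Kq\leq\sqrt{2^{n\delta}q}-Kq\leq\frac{2^{n\delta}}{4K}\leq2^{-nv}.
\end{equation}
Since $\omega\leq K\tau+\Delta$, this is (\ref{eq:uniform}) with $\lambda=1$.
\end{proof}

We need two kinds of expanders. The first has two outcomes and $\kappa$ close to
one. It is obtained from Cayley graphs by the method of Harrow \cite{Har08}.

\begin{lemma}
\label{lem:binary}Let $q\geq2$ be a power of two and let $s\in\{q,q+1\}$. For
arbitrarily large $N$, there are $s$ traceless $\pm1$-valued observables on
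$\mathbb{C}^{N}$ whose spectral measurements form a $\kappa$-expander with
$\kappa=(\sqrt q+1)^{2}/s$. In particular, $(q,2,1,3/\sqrt q)$ is attainable.
\end{lemma}

\begin{proof}
For every even $k\geq2$, Morgenstern \cite[Theorem~5.13]{Mor94} gives $q+1$
explicit generators of $\mathrm{PSL}_{2}(\mathbb{F}_{q^{k}})$ whose Cayley graph
is Ramanujan and not bipartite. Equivalently, their sum has norm at most
$2\sqrt q$ in every nontrivial irreducible representation. The generators are
represented by matrices
$\bigl(\begin{smallmatrix}1&b\\c&1\end{smallmatrix}\bigr)$, whose squares are
scalar in characteristic two, so they are involutions.

Let $O_{x}$ be their images in the irreducible representation of dimension
$N=q^{k}$ on the functions of mean zero on the projective line. An involution
fixes exactly one point of this line, so $\Tr O_{x}=0$. By Schur's lemma, the
action by conjugation on traceless matrices has no invariant vector. Since
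$2\mathcal{P}_{x}(Z)=Z+O_{x}ZO_{x}$, we obtain
$2\sum_{x}\mathcal{P}_{x}\leq q+1+2\sqrt q$ on that subspace. Omitting one setting
preserves this inequality. The last claim follows from Lemma~\ref{lem:collision}
and $2\log(1+q^{-1/2})<3/\sqrt q$.
\end{proof}

The second kind has as many outcomes as settings, with $\kappa$ an absolute
constant.

\begin{lemma}
\label{lem:square}The tuple $(m,m,1,6)$ is attainable for every integer $m\geq2$.
\end{lemma}

\begin{proof}
Let $U_{1},\ldots,U_{m}$ be independent Haar unitaries on $\mathbb{C}^{N}$, and
put $\mathcal{U}_{x}(Z)=U_{x}ZU_{x}^{\dag}$. Divide the unit circle into $m$ equal
arcs, and let $P_{x,y}$ be the spectral projector of $U_{x}$ for arc $y$. Put
$l=\lceil m/2\rceil$ and
$\mathcal{V}_{x}=\frac1l\sum_{k=1}^{l}\mathcal{U}_{x}^{k}$.

The matrix units of an eigenbasis of $U_{x}$ diagonalize both $\mathcal{P}_{x}$
and $\mathcal{U}_{x}$. On those fixed by $\mathcal{P}_{x}$, the eigenvalue of
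$\mathcal{U}_{x}$ is $e^{i\theta}$ with $|\theta|\leq2\pi/m$. The corresponding
eigenvalue of $\mathcal{V}_{x}$ has modulus at least $(\sin z)/z$, where
$z=l|\theta|/2\leq2\pi/3$. This exceeds $1/\sqrt6$, and so
\begin{equation}
\mathcal{K}=\sum_{x}\mathcal{P}_{x}\leq6\sum_{x}\mathcal{V}_{x}\mathcal{V}_{x}^{\dag}.
\end{equation}

Bordenave and Collins \cite[Theorem~2 and Corollary~3]{BC24} proved the following.
On the traceless matrices, the norm of any fixed polynomial in the
$\mathcal{U}_{x}$ and their adjoints converges almost surely, as
$N\rightarrow\infty$, to the norm of the same polynomial in the generators $g_{x}$
of the free group, acting by the left regular representation.

To estimate the limit, put $V_{x}=\frac1l\sum_{k=1}^{l}g_{x}^{k}$, and let $e_{x}$
project onto the reduced words that begin with $g_{x}^{\pm1}$. The $e_{x}$ are
mutually orthogonal, and $(I-e_{x})g_{x}^{k}(I-e_{x})=0$ for $k\neq0$. Hence
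\begin{equation}
\sum_{x}e_{x}V_{x}V_{x}^{\dag}e_{x}\leq I,\qquad
\sum_{x}(I-e_{x})V_{x}V_{x}^{\dag}(I-e_{x})\leq\frac ml\,I\leq2I.
\end{equation}
By the triangle inequality, the row $(V_{1},\ldots,V_{m})$ has norm at most
$1+\sqrt2$. Since $6(1+\sqrt2)^{2}<35$, there are $35$-expanders for all large
$N$. Lemma~\ref{lem:collision} applies because $\log35<6$.
\end{proof}

\section{Combining measurements in series and in parallel}

Substituting one inequality of the form (\ref{eq:uniform}) into another would
multiply the remainder $\Delta$ by an exponentially large factor. We avoid this by
first separating the remainder with projectors, using a pinching argument
\cite{Hay02}.

\begin{lemma}
\label{lem:split}Suppose that a family has slope $\lambda$ and offset $\delta$ at
rate $Q$. Fix $v\geq0$, and let $\omega=\cM^{\otimes n}(\rho_{A^{n}T})$ with
$|T|\leq2^{nQ}$. There are completely positive maps $\mathcal{G}$ and
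$\mathcal{F}$ on $X^{n}Y^{n}T$, whose sum preserves the trace, such that
\begin{enumerate}
\item[(i)] $\Omega\lesssim\mathcal{G}(\Omega)+\mathcal{F}(\Omega)$ for every
$\Omega\geq0$ on $X^{n}Y^{n}T$ and any additional system;
\item[(ii)] $\mathcal{G}(\omega)\lesssim2^{n(\delta+\lambda v)}\,
\pi_{X^{n}Y^{n}}\otimes\rho_{T}$;
\item[(iii)] $\Tr\mathcal{F}(\omega)\lesssim2^{-nv}$ and
$\Tr_{Y^{n}}\mathcal{F}(\omega)\leq\pi_{X^{n}}\otimes\rho_{T}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write (\ref{eq:uniform}) as $\omega\leq K\pi\otimes\rho_{T}+\Delta$, with
$0<K\lesssim2^{n(\delta+\lambda v)}$ and $\Tr\Delta\lesssim2^{-nv}$. Put
$\nu=\lceil n(Q+v)\rceil$. For $1\leq j\leq\nu$, let $\Pi_{j}$ be the spectral
projector of $\rho_{T}$ for $(2^{-j},2^{1-j}]$, and let $\Pi_{0}$ be the one for
$[0,2^{-\nu}]$. Extend these projectors by the identity on $X^{n}Y^{n}$, and put
$\omega_{j}=\Pi_{j}\omega\Pi_{j}$. Then
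$\Tr\omega_{0}\leq|T|2^{-\nu}\leq2^{-nv}$, and for $j\geq1$,
\begin{equation}
\omega_{j}\leq c_{j}\Pi_{j}+\Pi_{j}\Delta\Pi_{j},\qquad
c_{j}\equiv K2^{1-j}(sm)^{-n}.\label{eq:block}
\end{equation}
For $j\geq1$, let $F_{j}$ project onto the eigenvalues of $\omega_{j}$ exceeding
$2c_{j}$, and put $G_{j}=\Pi_{j}-F_{j}$. Put $F_{0}=\Pi_{0}$, and define
\begin{equation}
\mathcal{G}(\Omega)=\sum_{j=1}^{\nu}G_{j}\Omega G_{j},\qquad
\mathcal{F}(\Omega)=\sum_{j=0}^{\nu}F_{j}\Omega F_{j}.
\end{equation}
These $2\nu+1$ projectors sum to the identity, so the pinching inequality gives
(i) with the factor $2\nu+1$. Next,
$G_{j}\omega G_{j}\leq2c_{j}\Pi_{j}\leq4K\,\Pi_{j}(\pi\otimes\rho_{T})\Pi_{j}$,
and summing over $j$ gives (ii). By (\ref{eq:block}), for $j\geq1$,
\begin{equation}
\Tr\{F_{j}\omega\}\leq c_{j}\Tr F_{j}+\Tr\{\Pi_{j}\Delta\}
\leq\tfrac12\Tr\{F_{j}\omega\}+\Tr\{\Pi_{j}\Delta\}.
\end{equation}
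Hence $\Tr\mathcal{F}(\omega)\leq2^{-nv}+2\Tr\Delta$. Finally, $F_{j}$ commutes
with $\omega_{j}$, so $\mathcal{F}(\omega)\leq\sum_{j}\omega_{j}$. By
(\ref{eq:marginal}), the partial trace of this sum over $Y^{n}$ is
$\pi_{X^{n}}\otimes\rho_{T}$.
\end{proof}

In both of the next two proofs, the second register is chosen first. The first
register is then made so large that the second can be counted as part of the
memory.

\begin{lemma}[Series]
\label{lem:series}If $(s,m_{1},\lambda_{1},\delta_{1})$ and
$(s,m_{2},\lambda_{2},\delta_{2})$ are attainable, then so is
$(s,m_{1}m_{2},\lambda_{1}+\lambda_{2},\delta_{1}+\delta_{2})$.
\end{lemma}

\begin{proof}
Given $Q$, choose the second family, on $A_{2}$, at rate $Q$. Choose the first, on
$A_{1}$, at rate $Q+\log|A_{2}|$. The combined family measures both registers with
the same setting and reports both outcomes. Let $\Omega$ be its output on a state
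$\rho_{A_{1}^{n}A_{2}^{n}T}$, and put
\begin{equation}
\omega\equiv\Tr_{Y_{1}^{n}}\Omega=\cM_{2}^{\otimes n}(\rho_{A_{2}^{n}T}),\qquad
u_{i}\equiv\delta_{i}+\lambda_{i}v.
\end{equation}
Apply (\ref{eq:uniform}) to the first family with memory $A_{2}^{n}T$. Then apply
to both sides the channel that reads $X^{n}$ and measures $A_{2}^{n}$ accordingly.
The result is
\begin{equation}
\Omega\lesssim2^{nu_{1}}\pi_{Y_{1}^{n}}\otimes\omega+\Delta,\qquad
\Tr\Delta\lesssim2^{-nv}.\label{eq:series}
\end{equation}
Let $\mathcal{G}$ and $\mathcal{F}$ be the maps of Lemma~\ref{lem:split} for
$\omega$. We use (i), then (\ref{eq:series}) inside $\mathcal{G}$ only, and then
(ii):
\begin{align}
\Omega&\lesssim\mathcal{G}(\Omega)+\mathcal{F}(\Omega)\\
&\lesssim2^{nu_{1}}\pi_{Y_{1}^{n}}\otimes\mathcal{G}(\omega)
+\mathcal{G}(\Delta)+\mathcal{F}(\Omega)\\
&\lesssim2^{n(u_{1}+u_{2})}\pi_{X^{n}Y_{1}^{n}Y_{2}^{n}}\otimes\rho_{T}
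+\mathcal{G}(\Delta)+\mathcal{F}(\Omega).
\end{align}
The last two terms have total trace at most
$\Tr\Delta+\Tr\mathcal{F}(\omega)\lesssim2^{-nv}$.
\end{proof}

\begin{lemma}[Parallel]
\label{lem:parallel}If $(s_{1},m,\lambda_{1},\delta)$ and
$(s_{2},m,\lambda_{2},\delta)$ are attainable, then so is
$(s_{1}s_{2},m,\lambda,\delta)$, where $1/\lambda=1/\lambda_{1}+1/\lambda_{2}$.
\end{lemma}

\begin{proof}
Given $Q$, choose the second family, on $A_{2}$, at rate $Q+\log(s_{1}m)$. Choose
the first, on $A_{1}$, at rate $Q+\log|A_{2}|$. The combined family has settings
$(x_{1},x_{2})$ and reports $y=y_{1}+y_{2}\bmod m$. Its $n$-fold channel is
$\mathcal{S}\circ(\cM_{1}^{\otimes n}\otimes\cM_{2}^{\otimes n})$, where
$\mathcal{S}$ reads $Y_{1}^{n}Y_{2}^{n}$ and keeps only their sum. If either
summand is uniform and independent of all other systems, then so is the sum.

Fix $v\geq0$ and put $v_{i}=\lambda v/\lambda_{i}$. Then $v_{1}+v_{2}=v$, and
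$\delta+\lambda_{i}v_{i}$ equals $u\equiv\delta+\lambda v$ for both $i$. Apply
Lemma~\ref{lem:split} to the first family with parameter $v_{1}$ and memory
$A_{2}^{n}T$. It gives an operator $\zeta\geq0$ such that
\begin{equation}
\cM_{1}^{\otimes n}(\rho)\lesssim2^{nu}\pi_{X_{1}^{n}Y_{1}^{n}}\otimes
\rho_{A_{2}^{n}T}+\zeta,\qquad\Tr\zeta\lesssim2^{-nv_{1}},\qquad
\zeta_{X_{1}^{n}T}\leq\pi_{X_{1}^{n}}\otimes\rho_{T}.\label{eq:par1}
\end{equation}
Put $\tau=\pi_{X_{1}^{n}X_{2}^{n}Y^{n}}\otimes\rho_{T}$. By (\ref{eq:marginal}),
the channel $\mathcal{S}\circ\cM_{2}^{\otimes n}$ maps the first term on the right
of (\ref{eq:par1}) to $2^{nu}\tau$.

If $\zeta\neq0$, apply (\ref{eq:uniform}) to the second family and the state
$\zeta/\Tr\zeta$, with parameter $v_{2}$ and memory $X_{1}^{n}Y_{1}^{n}T$. After
multiplying by $\Tr\zeta$, we obtain
\begin{equation}
\cM_{2}^{\otimes n}(\zeta)\lesssim2^{nu}\pi_{X_{2}^{n}Y_{2}^{n}}\otimes
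\zeta_{X_{1}^{n}Y_{1}^{n}T}+\Delta,\qquad
\Tr\Delta\lesssim2^{-nv_{2}}\Tr\zeta\lesssim2^{-nv}.
\end{equation}
The channel $\mathcal{S}$ maps the first term here to
$2^{nu}\pi_{X_{2}^{n}Y^{n}}\otimes\zeta_{X_{1}^{n}T}$, which is at most
$2^{nu}\tau$ by the last inequality in (\ref{eq:par1}). The output of the combined
family is therefore $\lesssim2^{nu}\tau+\mathcal{S}(\Delta)$, as required.
\end{proof}

\section{Final steps for the exponent and the capacity}

It remains to find codes that work for every channel, and then to choose
parameters in the constructions above. Define
\begin{equation}
I_{\max}(\cN)\equiv\log\min\{\Tr Z_{B}:\Gamma_{RB}\leq I_{R}\otimes Z_{B}\}.
\end{equation}
Taking $\sigma_{B}=Z_{B}/\Tr Z_{B}$ shows that
$I(\cN)\leq\widetilde{I}_{\alpha}(\cN)\leq I_{\max}(\cN)$, and hence that
\begin{equation}
E(\cN,R)\geq\max\{0,R-I_{\max}(\cN)\}.\label{eq:Elower}
\end{equation}

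\begin{lemma}
\label{lem:dense}Let $\cN$ have output dimension $d$, and put
$t=2^{I_{\max}(\cN)}/d^{2}$. One use of $\cN$ transmits $d^{2}$ messages with
success probability $t$ using $\log d$ ebits. It also transmits $d$ messages with
success probability at least $t$ using no entanglement.
\end{lemma}

\begin{proof}
Semidefinite programming duality, as in \cite{KRS09}, gives
\begin{equation}
2^{I_{\max}(\cN)}=\max\{\Tr\{\Gamma\Lambda\}:\Lambda_{RB}\geq0,\
\Tr_{R}\Lambda=I_{B}\}.
\end{equation}
The transpose of an optimal $\Lambda$ is the Choi matrix of a channel
$\mathcal{E}$ from a qudit to the input of $\cN$. Let $\Phi$ be the standard
maximally entangled state of two qudits, and put
$\xi=(\id\otimes(\cN\circ\mathcal{E}))(\Phi)$. Expanding in matrix units gives
$\Tr\{\Phi\xi\}=\Tr\{\Gamma\Lambda\}/d^{2}=t$. This is the success probability of
dense coding through $\cN\circ\mathcal{E}$. Sending basis states through
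$\cN\circ\mathcal{E}$ succeeds with probability
$\sum_{b}\langle bb|\xi|bb\rangle$, which is at least $t$ because
$\Phi\leq\sum_{b}|bb\rangle\langle bb|$.
\end{proof}

We can now prove the two main theorems. Recall that $\ell=2\log d$.

\begin{theorem}[Largest improvement of the exponent]
\label{thm:exponent}Let $d\geq2$.
\begin{enumerate}
\item[(a)] Let $\cN$ have output dimension $d$ and let $Q\geq\log d$. For
$0\leq R\leq\ell$,
\begin{equation}
E_{Q}(\cN,R)\leq\Bigl(1-\frac{I(\cN)}{\ell}\Bigr)R,\qquad
E_{Q}(\cN,R)-E(\cN,R)\leq R\Bigl(1-\frac R\ell\Bigr).
\end{equation}
For $R\geq\ell$, we have $E_{Q}(\cN,R)=E(\cN,R)$.
\item[(b)] For every $Q\geq0$ and $J\in[0,\ell]$, there is a channel $\cN$ with
output dimension $d$ and $I(\cN)\geq J$ such that every $(n,R,Q)$ code with
$0\leq R\leq\ell$ satisfies
\begin{equation}
\ps\leq2^{-n[(1-J/\ell)R-8\sqrt{\ell}\,]}.\label{eq:thm1b}
\end{equation}
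For $J=\log d$, the term $8\sqrt\ell$ can be replaced by $3$.
\end{enumerate}
In particular, (\ref{eq:main1}) holds.
\end{theorem}

\begin{proof}
(a) Write $I_{\max}$ for $I_{\max}(\cN)$. For $R\leq\ell$, run the first code of
Lemma~\ref{lem:dense} on $\lceil nR/\ell\rceil$ of the channel uses and ignore the
others. This gives
\begin{equation}
E_{Q}(\cN,R)\leq\frac R\ell\log\frac1t=\Bigl(1-\frac{I_{\max}}{\ell}\Bigr)R,
\end{equation}
which implies the first inequality. Subtracting (\ref{eq:Elower}) bounds the
difference of the exponents by $\min\{R,I_{\max}\}-RI_{\max}/\ell$. This is
largest at $I_{\max}=R$, which proves the second inequality. For $R\geq\ell$, run
the same code on all $n$ uses and guess the rest of the message. This gives
$E_{Q}(\cN,R)\leq R-I_{\max}\leq E(\cN,R)$, and the reverse inequality is
(\ref{eq:GW}).

(b) For $J=0$, take a constant channel. Otherwise put
\begin{equation}
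j=\lceil\sqrt\ell\,\rceil,\qquad a=\lceil jJ/\ell\rceil,\qquad b=j-a,\qquad
m=\lfloor2^{\ell/j}\rfloor.
\end{equation}
Then $a\geq1$, $0\leq b\leq\sqrt\ell$, and $b/j\geq1-J/\ell-1/j$. Also $m\geq2$,
because $\ell\geq2$ implies $j\leq\ell$. If $b=0$, then
$(1-J/\ell)R\leq\sqrt\ell$, so (\ref{eq:thm1b}) is trivial and the identity
channel will do.

Suppose that $b\geq1$. By Lemmas~\ref{lem:square} and~\ref{lem:parallel}, the
tuple $(m^{b},m,1/b,6)$ is attainable. By Lemma~\ref{lem:series}, so is
$(m^{b},m^{a},a/b,6a)$. We apply Proposition~\ref{prop:channel} to this tuple, for
which $w=\ell-j\log m$ lies in $[0,j]$. The resulting channel has
$I(\cN)=\ell-b\log m\geq a\ell/j\geq J$, and the exponent in (\ref{eq:succ}) is
\begin{equation}
\frac bj\,(R-6a-w)\geq\frac bjR-7b\geq\Bigl(1-\frac J\ell\Bigr)R-\frac\ell j-7b
\geq\Bigl(1-\frac J\ell\Bigr)R-8\sqrt\ell.
\end{equation}
For $J=\log d$, use the tuple $(d,d,1,6)$ instead, which gives $(R-6)/2$.

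Finally, the choice $J=R$ makes $E(\cN,R)=0$ and gives the lower bound in
(\ref{eq:main1}).
\end{proof}

\begin{theorem}[Largest loss of capacity]
\label{thm:threshold}Let $d\geq2$ and $Q\geq0$.
\begin{enumerate}
\item[(a)] Every channel with output dimension $d$ satisfies
\begin{equation}
I(\cN)\leq2\log d-\log\log d+\log\bigl(1+C_{Q}(\cN)\bigr).
\end{equation}
\item[(b)] For every $\varepsilon\in(0,1]$, there is a channel $\cN$ with output
dimension $d$ and
\begin{equation}
I(\cN)\geq2\log d-2\log\frac{\log d}{\varepsilon}-9\label{eq:thm2b}
\end{equation}
such that every $(n,R,Q)$ code with $R\geq\varepsilon$ satisfies
$\ps\leq2^{-n(R-\varepsilon)/(2\log d)}$.
\end{enumerate}
In particular, (\ref{eq:main2}) holds.
\end{theorem}

\begin{proof}
(a) The second code of Lemma~\ref{lem:dense} defines a classical channel on $d$
letters. By Fano's inequality, its capacity is at least $t\log d-1$. Hence
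$t\leq(1+C_{Q}(\cN))/\log d$, while $I(\cN)\leq I_{\max}(\cN)=\ell+\log t$.

(b) Let $d_{0}$ be the largest power of two not exceeding $d$, and let $q$ be the
least power of two with $q\geq(3\ell/\varepsilon)^{2}$. Put
$a=2\log d_{0}-\log q$. Since $2\log d_{0}>\ell-2$ and
$\log q<2\log(\varepsilon^{-1}\log d)+7$, the integer $a$ is at least the right
side of (\ref{eq:thm2b}). If $a\leq0$, take a constant channel.

Otherwise, Lemmas~\ref{lem:binary} and~\ref{lem:series} show that
$(q,2^{a},a,3a/\sqrt q)$ is attainable. Apply Proposition~\ref{prop:channel} in
dimension $d_{0}$, where $w=0$, and embed the output in dimension $d$. Then
$I(\cN)=a$. The bound on $\ps$ follows from (\ref{eq:succ}), because
$3a/\sqrt q\leq\varepsilon$ and $1+a\leq\ell$.

To obtain (\ref{eq:main2}), use $\log(1+C)\leq1+C$ in (a) and take
$\varepsilon=1$ in (b).
\end{proof}

\textit{Remark:} The channel in part (b) uses only Morgenstern's generators, so it
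is explicit. With enough entanglement it attains its capacity in one use and
without error. To see this, let $W_{x,y}$ be the multi-qubit Pauli operator
labelled by the bit string $(x,y)$, and let both inputs be maximally entangled
with the receiver. To send $k\in\{0,1\}^{a}$, the sender applies $W_{0,k}$ to
$A_{0}$. A Bell measurement reveals $(x,y\oplus k)$ to the receiver, who then
learns $y$ by measuring $\{P_{x,y}^{T}\}_{y}$ on his partner of $A$.

\section{Channels with a qubit output}
\label{sec:qubit}

For $d=2$ the R\'{e}nyi bound (\ref{eq:collision}) is too weak to be used
directly. We combine it with the chain rule for von Neumann entropy, and so the
next statement concerns the capacity only.

\begin{proposition}
For every $Q\geq0$ there is a channel $\cN$ with a qubit output such that
$I(\cN)>0$ and $C_{Q}(\cN)\leq0.995\,I(\cN)$.
\end{proposition}

\begin{proof}
Take $O_{1},O_{2},O_{3}$ from Lemma~\ref{lem:binary} with $q=2$ and $s=3$, so that
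$\log\kappa<0.96$. Choose $N$ and $t$ so that the bracket in (\ref{eq:collision})
is at most $0.96$. The channel picks $x$ uniformly, measures $O_{x}$ with outcome
$y=\pm1$, and outputs $(I+\gamma y\sigma_{x})/2$. Here
$\sigma_{1},\sigma_{2},\sigma_{3}$ are the Pauli matrices and $\gamma=10^{-3}$.

Consider first one use, with an arbitrary memory $T$ restricted to the support of
$\rho_{T}$. Put $\theta_{x}=\Tr_{A}\{O_{x}\rho_{AT}\}$ and
$\beta=\frac13\sum_{x}\Vert\theta_{x}\Vert_{1}$. The output is $\tau+\Theta$,
where $\tau=\pi_{B}\otimes\rho_{T}$ and
$\Theta=\frac\gamma6\sum_{x}\sigma_{x}\otimes\theta_{x}$. Since
$\pm\theta_{x}\leq\rho_{T}$, we have $\pm\Theta\leq\gamma\tau$. Taylor's formula
gives
\begin{equation}
(\ln2)\,D(\tau+\Theta\Vert\tau)=\int_{0}^{1}(1-r)\,g(\tau+r\Theta)\,dr,\qquad
g(\xi)\equiv\int_{0}^{\infty}\Tr\bigl\{[\Theta(\xi+z)^{-1}]^{2}\bigr\}\,dz.
\end{equation}
The function $g$ is nonincreasing in the operator order and homogeneous of degree
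$-1$. The first integral therefore lies between $g(\tau)/(2+2\gamma)$ and
$g(\tau)/(2-2\gamma)$. The logarithmic mean of two eigenvalues of $\tau$ is at
least their geometric mean, so
\begin{equation}
g(\tau)\leq\Tr\{(\Theta\tau^{-1/2})^{2}\}
=\frac{\gamma^{2}}{9}\sum_{x}\Tr\{\theta_{x}\rho_{T}^{-1/2}\theta_{x}\rho_{T}^{-1/2}\}
\leq\frac{\gamma^{2}\beta}{3}.
\end{equation}
For a maximally entangled input, both inequalities are equalities and $\beta=1$.
The output marginal is then $\pi_{B}$, because the $O_{x}$ are traceless. With
$c=\gamma^{2}/(6\ln2)$, we conclude that
\begin{equation}
I(\cN)\geq\frac{c}{1+\gamma},\qquad\text{and}\qquad
1-H(B|T)\leq\frac{c\beta}{1-\gamma}\quad\text{for every input.}\label{eq:qubit}
\end{equation}

Now fix a message of an $(n,R,Q)$ code. Let $T_{i}$ consist of $T_{B}$ and the
settings and outcomes of the first $i-1$ uses. Let $\beta_{i}$ be the value of
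$\beta$ for the state of $A_{i}T_{i}$, and let $\bar\beta$ be the average of these
values. The Helstrom measurement guesses $Y_{i}$ from $X_{i}T_{i}$ with error
$(1-\beta_{i})/2$. By (\ref{eq:collision}), the chain rule, Fano's inequality, and
concavity of the binary entropy $h$,
\begin{equation}
0.04\,n\leq H(X^{n}Y^{n}|T_{B})-n\log3=\sum_{i}H(Y_{i}|X_{i}T_{i})
\leq n\,h\Bigl(\frac{1-\bar\beta}{2}\Bigr).
\end{equation}
As $h(0.004)<0.04$, it follows that $\bar\beta\leq0.992$. The earlier output
qubits are prepared from $T_{i}$, so data processing and (\ref{eq:qubit}) show
that the receiver's state $\omega$ satisfies
\begin{equation}
D(\omega_{B^{n}T_{B}}\Vert\pi_{B^{n}}\otimes\Psi_{T_{B}})
\leq\sum_{i}\bigl[1-H(B_{i}|T_{i})\bigr]
\leq0.992\,\frac{1+\gamma}{1-\gamma}\,nI(\cN)\leq0.995\,nI(\cN).
\end{equation}
The state $\pi_{B^{n}}\otimes\Psi_{T_{B}}$ does not depend on the message. The
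same bound therefore holds for the mutual information between the message and
$B^{n}T_{B}$, and Fano's inequality completes the proof.
\end{proof}

\section{Conclusion}

The exponent of Gupta and Wilde is optimal, but attaining it can require an
entanglement rate that no function of the output dimension controls. For any fixed
rate $Q\geq\log d$, the worst-case exponent is, to leading order, that of uncoded
dense coding. For any fixed $Q\geq0$, almost all of the capacity $2\log d$ can be
lost. The channels of Theorem~\ref{thm:threshold} also bear on a doubt expressed
in \cite{GW15} about the operational meaning of the reverse coherent information
\cite{GPLS09}. For these channels that quantity is at least $I(\cN)-\log d$, close
to its maximum $\log d$, while their unassisted classical, private, and quantum
capacities are all at most $\varepsilon$.

Two lower-order questions remain open. We have not determined whether the term
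$8\sqrt{2\log d}$ in (\ref{eq:main1}) can be replaced by a constant at all rates.
We have also located the coefficient of $\log\log d$ in (\ref{eq:main2}) only
between one and two. The factor two comes from the square root in the Ramanujan
bound, so removing it would seem to require more than a spectral gap.

\begin{thebibliography}{99}
\small

\bibitem{BDHSW14} C.~H. Bennett, I.~Devetak, A.~W. Harrow, P.~W. Shor, and
A.~Winter. The quantum reverse Shannon theorem and resource tradeoffs for
simulating quantum channels. \emph{IEEE Trans. Inf. Theory} 60:2926, 2014.

\bibitem{BDSS06} C.~H. Bennett, I.~Devetak, P.~W. Shor, and J.~A. Smolin.
Inequalities and separations among assisted capacities of quantum channels.
\emph{Phys. Rev. Lett.} 96:150502, 2006. arXiv:quant-ph/0406086.

\bibitem{BSST02} C.~H. Bennett, P.~W. Shor, J.~A. Smolin, and A.~V. Thapliyal.
Entanglement-assisted capacity of a quantum channel and the reverse Shannon
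theorem. \emph{IEEE Trans. Inf. Theory} 48:2637, 2002.

\bibitem{BCR11} M.~Berta, M.~Christandl, and R.~Renner. The quantum reverse
Shannon theorem based on one-shot information theory. \emph{Commun. Math. Phys.}
306:579, 2011.

\bibitem{BFSS14} M.~Berta, O.~Fawzi, V.~B. Scholz, and O.~Szehr. Variations on
classical and quantum extractors. arXiv:1402.3279, 2014.

\bibitem{BFW14} M.~Berta, O.~Fawzi, and S.~Wehner. Quantum to classical randomness
extractors. \emph{IEEE Trans. Inf. Theory} 60:1168, 2014.

\bibitem{BC24} C.~Bordenave and B.~Collins. Strong asymptotic freeness for
independent uniform variables on compact groups associated to nontrivial
representations. \emph{Invent. Math.} 237:221, 2024. arXiv:2012.08759.

\bibitem{CG88} B.~Chor and O.~Goldreich. Unbiased bits from sources of weak
randomness and probabilistic communication complexity. \emph{SIAM J. Comput.}
17:230, 1988.

\bibitem{CMW16} T.~Cooney, M.~Mosonyi, and M.~M. Wilde. Strong converse exponents
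for a quantum channel discrimination problem and quantum-feedback-assisted
communication. \emph{Commun. Math. Phys.} 344:797, 2016.

\bibitem{DJKR06} I.~Devetak, M.~Junge, C.~King, and M.~B. Ruskai. Multiplicativity
of completely bounded $p$-norms implies a new additivity result. \emph{Commun.
Math. Phys.} 266:37, 2006.

\bibitem{DFW15} F.~Dupuis, O.~Fawzi, and S.~Wehner. Entanglement sampling and
applications. \emph{IEEE Trans. Inf. Theory} 61:1093, 2015.

\bibitem{GPLS09} R.~Garc\'{\i}a-Patr\'{o}n, S.~Pirandola, S.~Lloyd, and J.~H.
Shapiro. Reverse coherent information. \emph{Phys. Rev. Lett.} 102:210501, 2009.

\bibitem{GW15} M.~K. Gupta and M.~M. Wilde. Multiplicativity of completely bounded
$p$-norms implies a strong converse for entanglement-assisted capacity.
\emph{Commun. Math. Phys.} 334:867, 2015.

\bibitem{Har08} A.~W. Harrow. Quantum expanders from any classical Cayley graph
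expander. \emph{Quantum Inf. Comput.} 8:715, 2008.

\bibitem{Hay02} M.~Hayashi. Optimal sequence of quantum measurements in the sense
of Stein's lemma in quantum hypothesis testing. \emph{J. Phys. A} 35:10759, 2002.

\bibitem{Hol02} A.~S. Holevo. On entanglement-assisted classical capacity.
\emph{J. Math. Phys.} 43:4326, 2002.

\bibitem{KRS09} R.~K\"{o}nig, R.~Renner, and C.~Schaffner. The operational meaning
of min- and max-entropy. \emph{IEEE Trans. Inf. Theory} 55:4337, 2009.

\bibitem{LY24} K.~Li and Y.~Yao. Strong converse exponent for
entanglement-assisted communication. \emph{IEEE Trans. Inf. Theory} 70, 2024.
arXiv:2209.00555.

\bibitem{Mor94} M.~Morgenstern. Existence and explicit constructions of $q+1$
regular Ramanujan graphs for every prime power $q$. \emph{J. Combin. Theory Ser.
B} 62:44, 1994.

\bibitem{MDSFT13} M.~M\"{u}ller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr, and
M.~Tomamichel. On quantum R\'{e}nyi entropies: a new generalization and some
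properties. \emph{J. Math. Phys.} 54:122203, 2013.

\bibitem{OB24} A.~Oufkir and M.~Berta. Quantum channel coding: approximation
algorithms and strong converse exponents. arXiv:2410.21124, 2024.

\bibitem{Pis14} G.~Pisier. Quantum expanders and geometry of operator spaces.
\emph{J. Eur. Math. Soc.} 16:1183, 2014.

\bibitem{PW17} D.~Puzzuoli and J.~Watrous. Ancilla dimension in quantum channel
discrimination. \emph{Ann. Henri Poincar\'{e}} 18:1153, 2017.

\bibitem{Shor04} P.~W. Shor. The classical capacity achievable by a quantum
channel assisted by limited entanglement. \emph{Quantum Inf. Comput.} 4:537, 2004.

\bibitem{SS09} G.~Smith and J.~A. Smolin. Extensive nonadditivity of privacy.
\emph{Phys. Rev. Lett.} 103:120503, 2009. arXiv:0904.4050.

\bibitem{Smi83} R.~R. Smith. Completely bounded maps between $C^{*}$-algebras.
\emph{J. London Math. Soc.} 27:157, 1983.

\bibitem{VDTR13} A.~Vitanov, F.~Dupuis, M.~Tomamichel, and R.~Renner. Chain rules
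for smooth min- and max-entropies. \emph{IEEE Trans. Inf. Theory} 59:2603, 2013.

\bibitem{WWY14} M.~M. Wilde, A.~Winter, and D.~Yang. Strong converse for the
classical capacity of entanglement-breaking and Hadamard channels via a sandwiched
R\'{e}nyi relative entropy. \emph{Commun. Math. Phys.} 331:593, 2014.

\bibitem{ZZS17} E.~Y. Zhu, Q.~Zhuang, and P.~W. Shor. Superadditivity of the
classical capacity with limited entanglement assistance. \emph{Phys. Rev. Lett.}
119:040503, 2017. arXiv:1704.06955.

\end{thebibliography}

\end{document}
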